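# The Sample Complexity of Orienting Random Causal Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed hypergraphs can identify causal directions that conditional independence leaves open. Enouen et al. (2025) trace this gain to *unshielded multicolliders*, and ask what survives of it with finite data. We determine its cost for discrete models with random interactions. Fix the number of variables, give each $n$ values, and draw the interactions from tables of independent bounded entries. Suppose two hypergraphs have the same body, and let $k$ be the smallest order of an unshielded multicollider present in only one of them. As $n\to\infty$, the threshold for telling them apart is $n^{2-1/(k+1)}$ samples. Far below it no test beats guessing, and far above it a signed counting statistic succeeds. The threshold is $n^{5/3}$ for an ordinary collider and $n^{7/4}$ for a multicollider with three parents. At every order it is smaller than the number of cells in one two-way table. An example shows that the randomness is needed: for worst-case interactions the exponent is at least $(k-2)/2$.

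## 1 Introduction

Observational data constrain a causal graph through its conditional independences. Under faithfulness, these determine the skeleton and the unshielded colliders (Verma and Pearl, 1990). Enouen et al. (2025) refine the graph to a directed acyclic hypergraph (HDAG), which also records which parents interact. Their Theorem 1 describes the resulting equivalence classes by the *body*, an undirected hypergraph, and the *unshielded multicolliders*. Multicolliders can orient edges even when the skeleton is complete.

That theorem concerns the population distribution. For finite data, Enouen et al. observe that learning an interaction among $K$ variables takes on the order of $n^K$ samples, where we read $n$ as the number of values per variable. They suggest that this restricts which structures can be distinguished. A multicollider with $k$ parents appears as a $k$-way interaction, so this reasoning puts its cost at $n^k$.

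Earlier work approaches such questions in two ways. One draws the parameters at random and asks whether faithfulness holds (Meek, 1995), or how nearly it fails (Uhler et al., 2013). The other assumes a gap $\varepsilon$ in total variation and finds the worst-case cost of a test. Independence of two variables can be tested with $\Theta(n/\varepsilon^2)$ samples (Acharya et al., 2015). The bound of Canonne et al. (2018) for conditional independence of three variables includes a term $n^{3/2}/\varepsilon^2$. With random interactions, however, different orientations turn out to be only $O(n^{-1/2})$ apart. These guarantees are then no better than $n^2$ and $n^{5/2}$, and they cover only ordinary colliders.

Here we find the exact exponent for random interactions, for every pair of inequivalent HDAGs with a common body. Our contributions are the following.

1. We prove that no test distinguishes two such HDAGs from $o(n^{2-1/(k+1)})$ samples, if they agree on all unshielded multicolliders of order below $k$.
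2. We give a matching algorithm. It recovers the skeleton and all unshielded multicolliders of order at most $k$, knowing neither the hypergraph nor the interactions.
3. We construct well-separated worst-case models that need $\Omega(n^{(k-2)/2})$ samples.

The algorithm is related to the signed triangle count of Bubeck et al. (2016), and to the estimators of Kong and Valiant (2018), which evaluate a model from too few samples to fit it. The lower bound uses the second-moment method for mixtures (Ingster and Suslina, 2003), after a reduction that makes the likelihood of each observation affine in one table at a time.

## 2 Hypergraph Models

Throughout, $V=[d]$ is fixed, each variable takes values in $[n]$, and $m$ is the sample size. We write $S+j$ for $S\cup\{j\}$. The uniform average of $F$ over the coordinates in $I$ is $\langle F\rangle_I$, and $\langle F\rangle$ is the average over all coordinates.

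### 2.1 Directed Classical Models

The first two definitions are those of Enouen et al. (2025).

**Definition 1.** *HDAG and its model.* An HDAG $H$ assigns to each $j\in V$ a family $\mathrm{HypPa}(j)$ of subsets of $V\setminus\{j\}$. The family contains $\emptyset$ and is closed under subsets. Its union is $\mathrm{Pa}(j)$, and these parent sets must form a DAG. The model $\mathcal M(H)$ consists of the positive distributions
$$p(x)=\prod_j p(x_j\mid x_{\mathrm{Pa}(j)}),\qquad p(x_j\mid x_{\mathrm{Pa}(j)})\propto\exp\sum_{S\in \mathrm{HypPa}(j)}\eta_{S,j}(x_S,x_j),$$
where the $\eta_{S,j}$ are arbitrary real functions.

**Definition 2.** *Body and multicolliders.* The body is $B=\{S+j: j\in V,\ S\in\mathrm{HypPa}(j)\}$. Its two-element sets form the skeleton. A pair $(U,j)$ with $U\subseteq \mathrm{Pa}(j)$ and $|U|\ge2$ is a multicollider of order $|U|$. It is unshielded if $U\notin B$. We write $\mathcal C(H)$ for the set of unshielded multicolliders.

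### 2.2 Random Interactions

The usual log-linear decomposition writes a function on $[n]^d$ as $F=\sum_{S\subseteq V}\Pi_SF$, where
$$\Pi_S=\prod_{i\in S}\big(\mathrm{Id}-\langle\cdot\rangle_i\big)\prod_{i\notin S}\langle\cdot\rangle_i .$$
The interactions $\Pi_S\log p$ for $S\in B$ determine $p$ within $\mathcal M(H)$ (Lemma 2). We draw them without reference to the orientation.

**Definition 3.** *Random HDAG model.* For each $S\in B$, fix a bounded, non-constant law on $\mathbb R$ that does not depend on $n$. Fill a table $\theta_S:[n]^S\to\mathbb R$ with draws from this law, all entries of all tables being independent. Put $\Theta(x)=\sum_{S\in B}\theta_S(x_S)$. Let $p_H$ be the unique member of $\mathcal M(H)$ with
$$\Pi_S\log p_H=\Pi_S\Theta\qquad\text{for all }S\in B .$$
Let $P_H^m$ be the law of $m$ independent samples from $p_H$, when the tables are drawn once and kept hidden.

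When comparing HDAGs with the same body, we use the same laws. Two such HDAGs with the same model then have the same $P_H^m$, so the prior cannot reveal a direction that the model leaves open. This is the likelihood-equivalence requirement of Heckerman et al. (1995).

## 3 Finite-Sample Identifiability

Constants $c,C>0$ depend only on $d$ and the laws in Definition 3, and may change from line to line.

### 3.1 Random Interactions

**Theorem 1.** Let $H$ and $H'$ have the same body and the same unshielded multicolliders of order less than $k$, where $k\ge2$. For $n\le m\le n^2$,
$$\mathrm{TV}(P_H^m,P_{H'}^m)\le C\left(\frac m{n^2}+\frac{m^{k+1}}{n^{2k+1}}\right)^{1/2}.$$

**Theorem 2.** Let $2\le k\le d-1$ and suppose $m/n^{2-1/(k+1)}\to\infty$ as $n\to\infty$. For every HDAG $H$, given data from $P_H^m$, the algorithm of Section 4 returns the skeleton and exactly the unshielded multicolliders of order at most $k$, with probability tending to one. It takes $O(mn)$ arithmetic operations.

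**Corollary 1.** Let $H,H'$ have the same body and $\mathcal C(H)\ne\mathcal C(H')$. Let $k$ be the smallest order in the symmetric difference. As $n\to\infty$,
$$\mathrm{TV}(P_H^m,P_{H'}^m)\to\begin{cases}0&\text{if } m/n^{2-1/(k+1)}\to0,\\ 1&\text{if } m/n^{2-1/(k+1)}\to\infty.\end{cases}$$

The corollary follows from the two theorems, since total variation is nondecreasing in $m$.

Every order occurs. For $k\ge3$ and $j\in[k+1]$, order $k+1$ vertices with $j$ last. Let the hyperparents of each vertex be all sets of at most $k-2$ of its predecessors, and call the result $H_{k,j}$. Its body consists of all nonempty sets of size at most $k-1$. Its only unshielded multicollider is $(V\setminus\{j\},j)$.

| Structures to distinguish | Order | Threshold |
|---|---|---|
| $1\to2\leftarrow3$ and $1\to2\to3$, with singleton hyperparents | $2$ | $n^{5/3}$ |
| Inequivalent HDAGs on four vertices with one body and a complete skeleton, as in Figure 2 of Enouen et al. | $3$ | $n^{7/4}$ |
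| $H_{k,1}$ and $H_{k,2}$ | $k$ | $n^{2-1/(k+1)}$ |

**Remark 1.** Taking $k=d-1$ shows that $o(n^2)$ samples recover all of $\mathcal C(H)$. If the body is known, this gives the whole equivalence class. At this sample size, almost every cell of every two-way table is empty. The cost of learning the interactions therefore does not limit orientation in the random model.

**Remark 2.** One could instead use the independent tables directly as the mechanisms $\eta_{S,j}$. The algorithm still finds the unshielded multicolliders, but it also reports the shielded ones of order at least three (Appendix B.2). For example, it finds the sink of a complete four-vertex DAG with all hyperedges, although every ordering has the same model. That prior leaks the direction, as other simulation schemes are known to do (Reisach et al., 2021). This is our reason for using Definition 3.

### 3.2 Worst-Case Interactions

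No exponent independent of $k$ is possible for arbitrary interactions, even with a constant gap.

**Theorem 3.** For each $k\ge3$ there are $\varepsilon_k,c_k>0$ such that the following holds for all large even $n$. Suppose that, for both $j\in\{1,2\}$, a test outputs $j$ with probability at least $2/3$ on every $p\in\mathcal M(H_{k,j})$ whose total variation distance from $\mathcal M(H_{k,3-j})$ is at least $\varepsilon_k$. Then $m\ge c_kn^{(k-2)/2}$.

The proofs are in the appendix.

## 4 Algorithm

For $A\subseteq V$, let $q_A$ be $n^{|A|}$ times the marginal of $p_H$ on $A$. Its departure from independence is
$$D_A=q_A-\prod_{i\in A}q_i .$$
Suppose $j$ is adjacent to every vertex of $U$. Summing out $X_j$ leaves a weak interaction on $U$, formed from the pairwise interactions between $j$ and $U$. When $(U,j)$ is an unshielded multicollider, the normalizer of $j$ cancels it. We detect this with the *star score*
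$$\Phi_{U,j}=\Big\langle D_U(x_U)\prod_{i\in U}D_{\{i,j\}}(x_i,x_j)\Big\rangle .$$

Discard samples if necessary so that $m\le n^2$. Split the data into $d$ batches, each with $m'=\lfloor m/(d(d+1))\rfloor$ groups of $d+1$ samples. In each group, let $X$ be the first sample, and let $\tilde X$ take its $i$-th coordinate from sample $i+1$. Each batch gives an unbiased estimate
$$\hat D_A(a)=\frac{n^{|A|}}{m'}\sum_{\text{groups}}\big(\mathbf 1\{X_A=a\}-\mathbf 1\{\tilde X_A=a\}\big).$$
Put $\lambda=m^{k+1}/n^{2k+1}$ and $t_n=\min(\lambda,n^{1/3})^{-1/4}$.

### 4.1 Step 1: Candidate Search

Join $i$ and $j$ if $\langle\hat D_{\{i,j\}}\hat D'_{\{i,j\}}\rangle>t_n$, where the two estimates use different batches. Call $(U,j)$ a *candidate* if $2\le|U|\le k$ and $j$ is joined to every vertex of $U$. When $|U|=2$, also require that the two vertices of $U$ are not joined.

### 4.2 Step 2: Star Scores

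For each candidate, compute $\hat\Phi_{U,j}$ by estimating the $|U|+1$ factors of $\Phi_{U,j}$ from different batches. The table $\hat D_U$ has at most $2m'$ nonzero entries, so this takes $O(mn)$ operations.

### 4.3 Step 3: Final Selection

Return the skeleton from Step 1 and the candidates with $n|\hat\Phi_{U,j}|\le t_n$.

## 5 Conclusion

With random bounded interactions and a fixed number of variables, one integer determines the exponent for separating two orientations of a body: the smallest order of an unshielded multicollider on which they differ. The exponent increases with this order but stays below two, whereas in the worst case it is unbounded.

We have not determined the limiting power at the threshold or the dependence on a growing number of variables. We also do not claim that the worst-case exponent in Theorem 3 is optimal.

## Appendix A. New Definitions and a First-Order Expansion

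Adding a constant to a table does not change $p_H$, so assume $\mathbb E e^{\theta_S}=1$. Put
$$\xi_S=e^{\theta_S},\qquad f_S=\xi_S-1,\qquad w_A(x)=\prod_{S\in B,\ S\subseteq A}\xi_S(x_S),\qquad w=w_V .$$
For a random function $F$, write $F=O_*(n^{-a})$ if $\sup_x(\mathbb E|F(x)|^r)^{1/r}\le C_rn^{-a}$ for every fixed $r\ge1$. Such bounds multiply, by Hölder's inequality. They are preserved by averaging over coordinates, and hence by each $\Pi_S$.

Besides $x_1,\dots,x_d$, we allow one extra variable $z$, which is a second copy of some coordinate $l$. A *formal entry* is an expression $\xi_S(x_S)$ or $\xi_{S+l}(x_S,z)$.

**Lemma 1.** Let $F$ be a product of fixed bounded functions of distinct formal entries. Call a variable *marked* if it occurs in a factor of mean zero. Average $F$ over a set of variables that includes $z$, if $z$ is present. The result is $O_*(n^{-1/2})$ if the set contains a marked variable, and $O_*(n^{-1})$ if it contains two.

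*Proof.* Assignments with $z=x_l$ contribute $O(1/n)$, so discard them. Distinct formal entries are now distinct table entries.

Split each factor into its mean and a centered part, and expand. In one resulting product, let $t$ be the number of averaged variables that occur in centered factors. These include all marked averaged variables. Fix all other variables, and drop the bounded factors that involve none of these $t$ variables.

For even $r$, expand the $r$-th moment of the average over $r$ assignments. A term vanishes unless every value of an averaged variable recurs as the value of an averaged variable in another assignment. Only $O(n^{tr/2})$ terms survive, and each has weight $n^{-tr}$. The average is therefore $O_*(n^{-t/2})$. ∎

**Definition 4.** *Stars.* Let $\mathcal A$ be a nonempty family of sets $S\not\ni l$ with $S+l\in B$. It may contain $\emptyset$. Define
$$g_{l,\mathcal A}(x,z)=\prod_{S\in\mathcal A}f_{S+l}(x_S,z),\qquad G_{l,U}=\sum_{\mathcal A:\ \bigcup\mathcal A=U}\langle g_{l,\mathcal A}\rangle_z,\qquad T_H=\sum_{(U,l)\in\mathcal C(H)}G_{l,U}.$$

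The function $G_{l,U}$ depends on $H$ only through its body. Lemma 1 gives $G_{l,U}=O_*(n^{-1/2})$. If $F$ is a product of factors $\xi_S(x_S)$, it also gives
$$\langle F\,G_{l,U}\rangle_I=O_*(n^{-1})\qquad\text{whenever }I\cap U\ne\emptyset. \tag{1}$$
Taking $F=1$ in (1) yields
$$\Pi_SG_{l,U}=\mathbf 1\{S=U\}\,G_{l,U}+O_*(n^{-1}). \tag{2}$$

**Lemma 2.** The distribution $p_H$ exists and is unique. Its density $q=n^dp_H$ satisfies $c\le q\le C$ and
$$\log q=\Theta-\sum_lG_{l,\emptyset}-T_H+O_*(n^{-1}). \tag{3}$$

*Proof.* For uniqueness, suppose $p,p'\in\mathcal M(H)$ have the same interactions on $B$. Let $j$ be last in a topological order. Every nonzero component of $\log p$ or $\log p'$ that contains $j$ is indexed by a set in $B$. Hence $\log p-\log p'$ does not depend on $x_j$, and the two conditional laws of $X_j$ agree. Remove $j$ and use induction.

For existence, define the following in reverse topological order:
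$$E_j=\sum_{S\in\mathrm{HypPa}(j)}\theta_{S+j},\qquad \delta_j=\sum_{S\in\mathrm{HypPa}(j)}\ \sum_{l:\,j\in\mathrm{Pa}(l)}\Pi_{S+j}Z_l,\qquad Z_j=\log\langle e^{E_j+\delta_j}\rangle_j .$$
These functions are bounded by constants, because $\|\Pi_SF\|_\infty\le2^d\|F\|_\infty$. The conditional laws $n^{-1}e^{E_j+\delta_j-Z_j}$ define a member of $\mathcal M(H)$.

By acyclicity, each set of $B$ comes from exactly one hyperedge. Also $\Pi_{S+j}Z_l=0$ unless $j\in\mathrm{Pa}(l)$. The density of this member therefore satisfies
$$\log q=\Theta-\sum_{S\notin B}\sum_l\Pi_SZ_l, \tag{4}$$
so it has the required interactions.

We show by reverse induction that
$$Z_j=\sum_{U\subseteq\mathrm{Pa}(j)}G_{j,U}+O_*(n^{-1}). \tag{5}$$
By the induction hypothesis and (2), $\delta_j$ is a sum of stars $G_{l,U}$ with $j\in U$, up to $O_*(n^{-1})$. Then (1) and $e^{\delta_j}=1+\delta_j+O_*(n^{-1})$ give
$$\langle e^{E_j+\delta_j}\rangle_j=\langle e^{E_j}\rangle_j+O_*(n^{-1}).$$
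Acyclicity implies $\mathrm{HypPa}(j)=\{S\subseteq\mathrm{Pa}(j):S+j\in B\}$. Expanding $e^{E_j}=\prod_S(1+f_{S+j})$ thus gives $\langle e^{E_j}\rangle_j=1+\sum_{U\subseteq \mathrm{Pa}(j)}G_{j,U}$. Taking logarithms proves (5).

Substitute (5) into (4) and apply (2). Since $B$ contains every singleton and does not contain $\emptyset$, we obtain (3). ∎

In particular, two HDAGs with the same body and the same tables satisfy $\mathbb E\,\mathrm{TV}(p_H,p_{H'})=O(n^{-1/2})$.

**Lemma 3.** For $A\subseteq V$,
$$q_A=w_A\Big(1+\sum_l\sum_{U\subseteq A}c^A_{l,U}\,G_{l,U}\Big)+O_*(n^{-1}),$$
where $c^A_{l,U}=\mathbf 1\{l\notin A\}-\mathbf 1\{U=\emptyset\text{ or }(U,l)\in\mathcal C(H)\}$.

*Proof.* By (3), $q=w(1-\sum_lG_{l,\emptyset}-T_H)+O_*(n^{-1})$. We average this over $V\setminus A$.

Expand $w/w_A$ in the functions $f_S$. By Lemma 1, terms involving two coordinates outside $A$ average to $O_*(n^{-1})$. Terms involving only one outside coordinate $l$ average to $\sum_{U\subseteq A}G_{l,U}$.

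The average of $wG_{l,U}$ is $w_AG_{l,U}+O_*(n^{-1})$ if $U\subseteq A$. Otherwise it is $O_*(n^{-1})$, by (1). ∎

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1

We generate the data by rejection sampling. We then show that table entries which no proposal touches can be deleted from $T_H$ at small cost. After the deletion, $H$ and $H'$ can be compared directly.

**Step 1: rejection sampling.** Let $[t]$ denote $t$ clipped to $[-\frac12,\frac12]$, and let $\tilde p_H\propto w(1-[T_H])$. By (3), $\log(p_H/\tilde p_H)$ is a constant in $x$ plus a bounded function $R=O_*(n^{-1})$. Both densities are bounded above and below, so $\mathrm{KL}(p_H\|\tilde p_H)\le C\langle R^2\rangle$. By Pinsker's inequality and convexity, replacing $p_H$ by $\tilde p_H$ changes $P_H^m$ by at most $C\sqrt m/n$ in total variation.

Draw $N=\lceil C_0m\rceil$ independent uniform proposals $X^1,\dots,X^N\in[n]^d$. Accept $X^t$ with probability
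$$\gamma\, w(X^t)\big(1-[T_H(X^t)]\big). \tag{6}$$
For a small constant $\gamma$, this lies in $[c,1-c]$. Given the tables, the accepted points are independent samples from $\tilde p_H$. For a large constant $C_0$, at least $m$ are accepted except with probability $e^{-cm}$. It therefore suffices to compare the laws of the proposals and acceptance bits under $H$ and $H'$. Note that $n\le N\le Cn^2$.

**Step 2: deleting the hidden entries.** Call an entry of table $S$ *exposed* if $|S|=1$, or if its index is $X^t_S$ for some $t$. Call the other entries *hidden*. Exposure depends only on the proposals, and each $w(X^t)$ depends only on exposed entries.

Let $f_S^\circ$ be $f_S$ with its hidden entries set to zero. In (6), replace $f_S$ by $f_S^\circ$ inside $T_H$, one table at a time. We claim that each replacement changes the law of the proposals and bits by at most $C\sqrt N/n$.

Consider the replacement of table $S$, where $|S|\ge2$. Condition on the proposals, all other tables, and the exposed entries of $S$. The hidden entries of $f_S$ form a vector $h$ of independent centered variables, bounded by a constant $b$. Each product $g_{l,\mathcal A}$ uses table $S$ at most once. So the current value of $T_H(X^t)$ has the form
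$$\tau_t+v_t\cdot h,$$
with $\tau_t$ and $v_t$ fixed by the conditioning. After the replacement the value is $\tau_t$.

We first show that
$$\mathbb E\sum_{s,t}(v_s\cdot v_t)^2\le CN/n^2. \tag{7}$$
The sum is the fourth power of the Schatten 4-norm of the matrix with rows $v_t$. By the triangle inequality for that norm, it suffices to treat one product $g_{l,\mathcal A}$ that uses table $S$. Put $U=\bigcup\mathcal A$, so that $|U|\ge2$, and put $S_0=S\setminus\{l\}\ne\emptyset$.

For this product, $v_t$ is supported on the hidden entries $(X^t_{S_0},z)$, $z\in[n]$. Its value there is $1/n$ times the product of the other factors. Hence $|v_s\cdot v_t|\le C/n$, and $v_s\cdot v_t=0$ unless $X^s_{S_0}=X^t_{S_0}$. There are three cases.

- The terms with $s=t$ contribute at most $CN/n^2$.
- The expected number of pairs $s\ne t$ that agree on $U$ is at most $N^2/n^2$. They contribute at most $CN^2/n^4$.
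- The expected number of pairs that agree on $S_0$ but not on $U$ is at most $N^2/n$. For such a pair, some other table in the product is read at different entries for $s$ and $t$. Given the proposals, $n^2\,v_s\cdot v_t$ is then a sum over $z$ of independent bounded centered terms. Its second moment is at most $Cn$, so these pairs contribute at most $CN^2/n^4$.

This proves (7).

Next we deal with clipping. Given the proposals, each version of $T_H(X^t)$ is a sum of boundedly many averages of $n$ independent bounded centered terms. By Hoeffding's inequality, clipping occurs for some $t$ with probability at most $CNe^{-cn}$. We may thus assume that all $|\tau_t|\le\frac12$. Let $\mathcal E$ be the event that all $|\tau_t+v_t\cdot h|\le\frac12$, and let $\pi$ be the conditional probability that it fails.

After the replacement, the bits have a product law $Q$ with means $a_t=\gamma w(X^t)(1-\tau_t)$. Let $L$ be the density, relative to $Q$, of the part of the earlier law that comes from $h\in\mathcal E$. Then $\mathbb E_QL=1-\pi$. Put
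$$\beta_t=\frac{\gamma^2w(X^t)^2}{a_t(1-a_t)}\le C,\qquad M=\sum_t\beta_tv_tv_t^\top .$$
With $h'$ an independent copy of $h$,
$$\mathbb E_QL^2=\mathbb E\Big[\mathbf 1\{h,h'\in\mathcal E\}\prod_t\big(1+\beta_t(v_t\cdot h)(v_t\cdot h')\big)\Big]\le\mathbb E\,e^{h^\top Mh'}.$$
The inequality is valid because each factor is nonnegative when $h,h'\in\mathcal E$, being the integral of a product of two likelihood ratios.

Let $g$ be a standard Gaussian vector. If $b^4\|M\|_F^2\le\frac12$, two applications of Hoeffding's lemma give
$$\mathbb Ee^{h^\top Mh'}\le\mathbb Ee^{b^2|Mh'|^2/2}=\mathbb Ee^{b\,g^\top Mh'}\le\mathbb Ee^{b^4|Mg|^2/2}=\det(I-b^4M^2)^{-1/2}\le e^{b^4\|M\|_F^2}.$$
In that case $\mathbb E_Q(L-1)^2\le C\|M\|_F^2+2\pi$. The conditional total variation is then at most $C(\|M\|_F+\sqrt\pi)$. This bound is trivial when $b^4\|M\|_F^2>\frac12$.

Finally, $\|M\|_F^2\le C\sum_{s,t}(v_s\cdot v_t)^2$. Averaging over the conditioning and using (7) proves the claim.

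**Step 3: comparing the exposed parts.** Make all the replacements, for both $H$ and $H'$. The total cost is at most $C\sqrt N/n$. Write $T^\circ$ and $g^\circ$ for the resulting functions.

Clipping is 1-Lipschitz. So, given the proposals and tables, the KL divergence between the two laws of the bits is at most
$$C\sum_t\big(T_H^\circ(X^t)-T_{H'}^\circ(X^t)\big)^2. \tag{8}$$
Since the bodies agree, common multicolliders cancel. What remains is a signed sum of averages $\langle g^\circ_{l,\mathcal A}\rangle_z$ with $|\bigcup\mathcal A|\ge k$. Given the proposals, the summands for different $z$ are independent and centered. Therefore
$$\mathbb E\,\langle g^\circ_{l,\mathcal A}(X^t,z)\rangle_z^2\le\frac C{n^2}\sum_z\Pr\big(\text{all entries of }g_{l,\mathcal A}(X^t,z)\text{ are exposed}\big).$$

Fix $z$ and $k$ elements of $\bigcup\mathcal A$. The event $X^t_l=z$ has probability $1/n$. Outside it, exposure requires that for each of the $k$ elements $i$, some proposal $s\ne t$ has $X^s_l=z$ and $X^s_i=X^t_i$. If $r$ distinct proposals are used, this prescribes $r+k$ of their coordinates. Since $N\ge n$, a union bound gives probability at most
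$$C\sum_{r=1}^kN^rn^{-r-k}\le C(N/n^2)^k.$$
The expectation of (8) is thus at most $C(N/n^2+N^{k+1}/n^{2k+1})$. Pinsker's inequality, together with Steps 1 and 2, completes the proof. ∎

### B.2 Proof of Theorem 2

We may assume $n^{5/3}\le m\le n^2$. Then $\lambda\to\infty$ and $t_n\to0$.

Because $q\le C$, the noise $\zeta_A=\hat D_A-D_A$ satisfies, given the tables,
$$\mathbb E\zeta_A=0,\qquad \mathrm{Cov}(\zeta_A)\preceq\frac{Cn^{|A|}}m\,I. \tag{9}$$
Indeed, for any function $\varphi$, both $\varphi(X_A)$ and $\varphi(\tilde X_A)$ have second moment at most $Cn^{-|A|}\sum_a\varphi(a)^2$.

**The skeleton.** By Lemma 3,
$$D_{\{i,j\}}=\mathbf 1\{\{i,j\}\in B\}\ \xi_i\xi_jf_{\{i,j\}}+O_*(n^{-1/2}). \tag{10}$$
For a non-edge, $\langle D_{\{i,j\}}^2\rangle=O_*(n^{-1})$. For an edge, it converges in probability to $\mathbb E\xi_i^2\,\mathbb E\xi_j^2\operatorname{Var}\xi_{\{i,j\}}>0$, because the leading terms are independent when both labels differ. By (9), its estimate has conditional variance at most $C(1/m+n^2/m^2)=o(t_n^2)$. So Step 1 finds the skeleton with probability tending to one.

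Fix a candidate $(U,j)$ for the true skeleton, and put $u=|U|$. Let $\chi=\mathbf 1\{(U,j)\notin\mathcal C(H)\}$ and
$$\kappa=\mathbb E\xi_j^{u+1}\prod_{i\in U}\big(\mathbb E\xi_i^2\,\operatorname{Var}\xi_{\{i,j\}}\big)>0.$$
We will prove that
$$\mathbb E\big(n\hat\Phi_{U,j}-\chi\kappa\big)^2\le C(\lambda^{-1}+n^{-1/3}). \tag{11}$$
The right side is $o(t_n^2)$. Markov's inequality and a union bound over the candidates then give the theorem.

**The population score.** Using (10), write $D_{\{i,j\}}=F_i+\Delta_i$, where $F_i=\xi_i\xi_jf_{\{i,j\}}$ and $\Delta_i=O_*(n^{-1/2})$. Lemma 3 gives
$$D_U=W_0+\sum_l\sum_{U'\subseteq U}W_{l,U'}G_{l,U'}+O_*(n^{-1}). \tag{12}$$
Here $W_0=w_U-\prod_{i\in U}\xi_i$. Each $W_{l,U'}$ is a fixed linear combination of $w_U$ and $\prod_{i\in U}\xi_i$, and $W_{j,U}=\chi w_U$. If $u=2$, then $U\notin B$ and so $W_0=0$.

For $J\subseteq U$, put
$$h_J=\Big\langle D_U\prod_{i\in U\setminus J}F_i\Big\rangle_{U\setminus J},\qquad\text{so that}\qquad \Phi_{U,j}=\sum_{J\subseteq U}\Big\langle h_J\prod_{i\in J}\Delta_i\Big\rangle .$$
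Insert (12) into $h_J$ and apply Lemma 1. Each $x_i$ with $i\in U\setminus J$ is marked, and each star supplies a further marked variable $z$. The term $W_0$ is present only when $u\ge3$. Hence $h_J=O_*(n^{-1})$ for $|J|=1$, and $h_J=O_*(n^{-1/2})$ for $|J|=2$. Every $h_J$ is bounded. So all terms with $J\neq\emptyset$ are $O_*(n^{-3/2})$.

It remains to evaluate $\langle D_U\prod_iF_i\rangle$. Since $\langle\prod_iF_i\rangle_j=O_*(n^{-1/2})$, the remainder in (12) contributes $O_*(n^{-3/2})$. The other contributions are averages over $(x_U,x_j,z)$ of
$$W_0\prod_iF_i\qquad\text{or}\qquad W_{l,U'}\,g_{l,\mathcal A}(x,z)\prod_iF_i,\quad\text{where } \textstyle\bigcup\mathcal A=U'\subseteq U .$$

Set aside the summands with $l=j$ and $z=x_j$. In every other summand, each centered entry $f_{\{i,j\}}(x_i,x_j)$ occurs exactly once. Its product with the summand at $(x'_U,x'_j,z')$ therefore has mean zero unless $x'_U=x_U$ and $x_j\in\{x_j',z'\}$. This holds for a fraction $O(n^{-u-1})$ of the pairs. These summands contribute $O(n^{-3/2})$ in $L^2$.

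The summands set aside contribute $1/n$ times
$$\Big\langle W_{j,U'}\,g_{j,\mathcal A}(x,x_j)\prod_iF_i\Big\rangle .$$
This average has variance $O(1/n)$, because its terms are independent when all labels differ. Its mean vanishes unless $\mathcal A\setminus\{\emptyset\}$ consists of exactly the singletons of $U$, since otherwise some centered entry occurs only once. There are two such families, and their products $g_{j,\mathcal A}$ sum to $\xi_j\prod_if_{\{i,j\}}$. Their total mean is $\chi\kappa$. We conclude that
$$\mathbb E(n\Phi_{U,j}-\chi\kappa)^2\le C/n. \tag{13}$$

**The sampling error.** Expand $\hat\Phi_{U,j}-\Phi_{U,j}$ in the noises, which are independent given the tables. In one term, let $J$ be the set of $i$ for which $\zeta_{\{i,j\}}$ is chosen. By (9), the tensor product of these $|J|$ noises has second-moment matrix at most $C(n^2/m)^{|J|}I$.

Suppose first that $\zeta_U$ is also chosen. By (9), the term has second moment at most
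$$\frac Cm\,\mathbb E\Big\langle\Big\langle\prod_{i\in J}\zeta_{\{i,j\}}\prod_{i\in U\setminus J}D_{\{i,j\}}\Big\rangle_j^2\Big\rangle\le\frac C{mn}\Big(\frac{n^2}m\Big)^{|J|}\le\frac C{n^2\lambda}.$$
For $J\ne\emptyset$, the first inequality holds because the inner average uses $n$ entries of the tensor product, with coefficients $O(1/n)$. For $J=\emptyset$, it holds because the inner average is $O_*(n^{-1/2})$.

Suppose instead that $D_U$ is chosen, so that $J\ne\emptyset$. The term is $\langle\tilde h_J\prod_{i\in J}\zeta_{\{i,j\}}\rangle$, where $\tilde h_J$ is $h_J$ with $D_{\{i,j\}}$ in place of $F_i$. Its second moment is at most
$$C(n^2/m)^{|J|}\,n^{-|J|-1}\,\mathbb E\langle\tilde h_J^2\rangle .$$
For $|J|=1$ we have $\tilde h_J=O_*(n^{-1/2})$, which gives $C/(mn)$. For $|J|\ge2$, boundedness of $\tilde h_J$ gives $Cn/m^2$.

Altogether,
$$n^2\,\mathbb E(\hat\Phi_{U,j}-\Phi_{U,j})^2\le C\Big(\frac1\lambda+\frac nm+\frac{n^3}{m^2}\Big).$$
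Since $m\ge n^{5/3}$, this and (13) prove (11). ∎

For Remark 2, set every $\delta_j=0$ in the construction of Lemma 2. Then $\log q=\Theta-\sum_jZ_j$. By (5), the expansions in Lemmas 2 and 3 hold with $\mathcal C(H)$ replaced by all pairs $(U,j)$ with $\emptyset\ne U\subseteq\mathrm{Pa}(j)$. The proof above applies unchanged, with $\chi=\mathbf 1\{U\not\subseteq\mathrm{Pa}(j)\}$.

### B.3 Proof of Theorem 3

Constants in this proof depend only on $k$. Write each label as an index in $[n/2]$ together with a sign.

Fix $j\in\{1,2\}$ and let $P=V\setminus\{j\}$. Choose a three-element set $I\subseteq P$, and let $R=P\setminus I$. For $i\in I$, let $\sigma_i$ be a table of independent uniform signs, indexed by the $k-2$ indices of the variables in $R+i$. Let $\mu=\mathbb E\tanh(1+e_1+e_2+e_3)$, where $e_1,e_2,e_3$ are independent uniform signs.

Define $p$ as follows. All indices are independent and uniform. The signs $s_i$ for $i\in P$ are independent of the indices and of each other, with mean $\mu$. The last sign has conditional law proportional to
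$$\exp\Big(s_j\Big(1+\sum_{i\in I}\sigma_is_i\Big)\Big).$$
Then $p\in\mathcal M(H_{k,j})$ and $p\ge cn^{-k-1}$.

**Indistinguishability.** Except with probability $Cm^2/n^{k-2}$, no two samples have the same indices on any $k-2$ coordinates. On that event each sample reads fresh entries of the tables $\sigma_i$. After averaging over the tables, all observed signs are then independent with mean $\mu$, whichever $j$ was used. So the two mixtures are within $Cm^2/n^{k-2}$ in total variation.

**Separation.** A *box* specifies an ordered pair of labels for each coordinate in $P$, and one label for $j$. If $p'\in\mathcal M(H_{k,3-j})$, every term of $\log p'$, including every normalizer, omits some coordinate of $P$. The alternating sum of $\log p'$ over the $2^k$ corners of any box is therefore zero.

For $p$, only the term $-\log\cosh(1+\sum_i\sigma_is_i)$ contributes to this alternating sum. Consider a box whose two indices differ in each coordinate of $P$. The values $\sigma_is_i$ on it form $3\cdot2^{k-2}$ independent uniform signs. With constant probability they have the following pattern:

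- at one designated corner of the $R$ coordinates, each $\sigma_is_i$ takes both signs;
- at all other corners of the $R$ coordinates, they all equal $+1$.

For this pattern, the alternating sum has absolute value $4\log\cosh2-\log\cosh4>1$. Boxes with disjoint indices are independent. By Chebyshev's inequality, with probability $1-o(1)$ a constant fraction of all boxes have the pattern.

Suppose this happens and $\mathrm{TV}(p,p')<\varepsilon_k$. Since $p\ge cn^{-k-1}$, we have $|\log(p'/p)|\le2^{-k}$ outside a fraction $C\varepsilon_k$ of the cells. Each corner of a uniform box is a uniform cell. So for small $\varepsilon_k$, some box with the pattern avoids all the exceptional cells. On it the two alternating sums differ by at most $1$, which is a contradiction.

Each mixture thus satisfies the promise with probability $1-o(1)$. A test as in the theorem forces the mixtures to be at distance at least $1/3-o(1)$. Hence $m\ge c_kn^{(k-2)/2}$. ∎
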